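\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yp}{\hat{\mathbf{y}}}
\newcommand{\yd}{\mathbf{y}_{\rm d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
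\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE Implicit Trajectory Planning for Feedback Linearizable Systems with Singularities: A Codimension-Two Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to steer the output of a feedback linearizable system to the minimizer of a smooth, uniformly strongly convex, time-varying cost. The control law of Zheng, Simpson-Porco and Mallada does this exponentially fast, provided the linearization never becomes singular. We allow the linearization to fail on a closed set $\Sigma$ in the $n$-dimensional space of linearizing coordinates. If $\Sigma$ has zero $(n-1)$-dimensional measure, a deterministic causal controller avoids $\Sigma$ for every such cost and every regular initial state. Its output error bound has the same rate as in the nonsingular case, and the same constant up to an arbitrarily small increase. If $\Sigma$ is also semialgebraic and the nominal linearized input is bounded, the distance kept from $\Sigma$ has the optimal worst-case order. Conversely, if $\Sigma$ contains a smooth hypersurface, there is a cost for which no trajectory avoiding $\Sigma$ converges in the full linearized state. For a wheeled robot following targets of bounded acceleration, we determine the optimal growth exponent of the turning rate.
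\end{abstract}

\section{Introduction}

An autonomous vehicle in a changing environment has to decide where to go while it is already moving. One way to merge planning with control is to describe the task by a time-varying cost and to make the vehicle itself behave as an optimization algorithm. Zheng, Simpson-Porco and Mallada \cite{zheng2019} carried this out for systems that are linearizable by static or dynamic feedback, building on prediction-correction methods \cite{fazlyab}. Their main theorem gives global exponential convergence of the output to the minimizer. They later extended it to flat systems and to convex constraints \cite{zheng2023}.

These results need the linearizing feedback to be defined along the whole trajectory that the optimization dynamics generate. Many vehicles do not offer this guarantee. The feedback for the wheeled robot, which is the running example of both papers, is undefined at zero speed. The feedback for a planar aircraft is undefined at zero thrust. Since the trajectory is generated online, it cannot be screened for such points beforehand. In fact, we show that if there is even one singular point, then from every initial state some periodic quadratic cost drives the law of \cite{zheng2019} into the singular set.

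In this paper we prove global exponential convergence in the presence of singularities. Let $\Sigma\subset\R^n$ be the closed set of linearizing coordinates at which the linearization fails. Our main result, Theorem~\ref{thm:main}, covers every $\Sigma$ of zero $(n-1)$-dimensional Hausdorff measure. It keeps the assumption of \cite{zheng2019} on the cost, and needs neither preview nor bounds on the motion of the minimizer. For $\Sigma=\emptyset$ it reduces to the theorem of \cite{zheng2019}. If $\Sigma$ is semialgebraic and the nominal linearized input is bounded, it also gives a clearance from $\Sigma$ of optimal worst-case order. Among closed countable unions of submanifolds, codimension at least two is necessary and sufficient for the full linearized state to track every smooth target while avoiding $\Sigma$ (Corollary~\ref{cor:threshold}).

Earlier work on singularities of linearization includes velocity resets for wheeled robots \cite{oriolo}, switching to approximate control laws \cite{tomlin}, and changing charts or flat outputs \cite{chang,kaminski}. Transverse functions give practical stabilization of driftless systems without linearization \cite{morin}. More recently, Tariq, Ali and Akhtar \cite{tariq} obtained an ultimately bounded tracking error for the unicycle under boundedness and no-deadlock assumptions. Borisevich \cite{borisevich} passes through isolated transversal rank drops with bounded input, at the price of an error during each crossing. This complements our setting, in which $\Sigma$ is never crossed but the target may touch it in any manner or stay on it forever. We are not aware of an earlier exponential convergence theorem for this setting.

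Our method draws on two other subjects. That a generic curve misses a set of codimension two is classical general position. Its quantitative form comes from the work of Yomdin \cite{yomdin} and Donaldson \cite{donaldson}; see also \cite{mohsen}. Lemma~\ref{lem:free} is an elementary statement of that kind, and the idea of making each perturbation small enough to preserve an earlier margin is taken from \cite{donaldson}. Online avoidance of a subspace of codimension two goes back to the evasion games of Pontryagin and Mishchenko \cite{pontryagin}. Evasion of finitely many pursuers near a prescribed path was studied in \cite{chernousko,rzymowski}. What we add is a causal construction for general singular sets and unrestricted smooth references, whose margins, in the semialgebraic case with bounded nominal input, do not deteriorate over infinitely many maneuvers.

Section~\ref{sec:prelim} describes the systems and states the general position lemma. Section~\ref{sec:problem} formulates the problem and gives two examples. Section~\ref{sec:main} constructs the controller, first under a known bound and then in general, and establishes the converse results. Section~\ref{sec:examples} applies the results to one and to several wheeled robots. Proofs are collected in the Appendix.

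\subsubsection*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $\mathcal H^s$ is $s$-dimensional Hausdorff measure. Throughout, $n=mk$. The \emph{jet} of a curve $\y$ in $\R^m$ is $J\y=(\y,\dot\y,\dots,\y^{(k-1)})\in\R^n$. For $\z=(\z_0,\dots,\z_{k-1})\in\R^n$ and $\tau>0$, put
\[
|\z|_\tau=\max_{0\le i<k}\tau^{i-k}\norm{\z_i},\qquad
d_\tau(\z)=\inf_{\z'\in\Sigma}|\z-\z'|_\tau ,
\]
with $d_\tau=\infty$ if $\Sigma=\emptyset$. Both are nonincreasing in $\tau$. They change by a factor of at most $2^k$ when $\tau$ changes by a factor of at most $2$. We write $|\cdot|$ for the case $\tau=1$ and for the induced matrix norm. Balls and $\dist$ in $\R^n$ refer to $|\cdot|$, and $\mathbb B$ is the closed unit ball.

\section{Preliminaries}\label{sec:prelim}

\subsection{Feedback Linearization with Singularities}
Take a smooth control-affine plant with $m$ inputs $\mathbf u$ and $m$ outputs $\y$, possibly extended by a smooth dynamic compensator \cite{isidori}. Write the composite system as
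\begin{equation}\label{eq:system}
\dot\bchi=f(\bchi)+\mathbf G(\bchi)\mathbf w,\qquad \y=h(\bchi).
\end{equation}
The physical input $\mathbf u$ is a smooth function of $(\bchi,\mathbf w)$. Let $\Phi=(\Phi_0,\dots,\Phi_{k-1})$, where $\Phi_i=L_f^ih$.

\begin{ass}[Linearizability Outside $\Sigma$]\label{ass:system}
System \eqref{eq:system} has vector relative degree $\{k,\dots,k\}$ at every point of a nonempty $n$-dimensional manifold $X$ of \emph{regular states}. The map $\Phi$ is a smooth covering map from $X$ onto $\R^n\setminus\Sigma$, where $\Sigma$ is a known closed set.
\end{ass}

Every diffeomorphism is a covering map; the extra generality lets angles range over $\R$. On $X$ we have $\y^{(k)}=\mathbf p(\bchi)+\mathbf R(\bchi)\mathbf w$ with $\mathbf R$ invertible. Thus $\z=\Phi(\bchi)=J\y$ obeys the chain of integrators $\dot\z=\A\z+\mathbf B\y^{(k)}$, and we call $\y^{(k)}$ the \emph{linearized input}.

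Unequal relative degrees reduce to this case by adding integrators to the shorter chains, as in \cite{zheng2019}. This replaces $\Sigma$ by its product with a Euclidean space, which preserves the hypotheses placed on $\Sigma$ below.

Fix scalars $a_0,\dots,a_{k-1}$ such that the companion matrix $\mathbf H$ of the equation $\g^{(k)}=\sum_{i<k}a_i\g^{(i)}$ in $\R^m$ satisfies $\norm{e^{\mathbf Ht}}\le c_He^{-\alpha t}$ for $t\ge0$. Any rate $\alpha>0$ can be arranged.

\begin{lem}[Realization of a Regular Plan]\label{lem:realize}
Let Assumption~\ref{ass:system} hold. Let $\yp\in C^k([0,\infty))$ satisfy $J\yp(0)=\Phi(\bchi(0))$ and $J\yp(t)\notin\Sigma$ for all $t$. Under the feedback
\begin{equation}\label{eq:law}
\mathbf w=\mathbf R(\bchi)^{-1}\Big[\yp^{(k)}-\mathbf p(\bchi)+\sum_{i<k}a_i\big(\Phi_i(\bchi)-\yp^{(i)}\big)\Big],
\end{equation}
the solution exists in $X$ for all $t\ge0$, the inputs are continuous, and $\y=\yp$.

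\textit{Proof}: See Appendix~\ref{app:basic}.
\end{lem}

\subsection{Quantitative General Position}

\begin{ass}[Thin Singular Set]\label{ass:thin}
$\mathcal H^{n-1}(\Sigma)=0$.
\end{ass}

This holds for every countable union of submanifolds of codimension at least two. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski--Seidenberg theorem, coordinate projections of semialgebraic sets are semialgebraic \cite{bcr}.

\begin{lem}[Free Parameters]\label{lem:free}
Let $\Sigma$ be closed and satisfy Assumption~\ref{ass:thin}. Let $\D\in\R^{n\times n}$ be invertible. Let $\q(s)\in\R^n$ and $\M(s)\in\R^{n\times n}$ be polynomials of degree at most $3k$, with $\M$ invertible on a compact interval $I$. Then every closed ball of radius $R>0$ contains a point $\bxi$ such that
\[
\min_{s\in I}\dist\big(\q(s)+\M(s)\bxi,\,\D\Sigma\big)\ge\frac{\gamma R}{\max_{s\in I}|\M(s)^{-1}|}
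\]
for some $\gamma\in(0,1]$. If $\Sigma$ is semialgebraic, $\gamma$ can be chosen to depend only on $\Sigma$, $k$ and $m$.

\textit{Proof}: See Appendix~\ref{app:free}.
\end{lem}

\section{Problem Statement}\label{sec:problem}

The target trajectory is $\y^*(t)=\arg\min_{\y\in\R^m}f_0(\y,t)$. The cost is as in \cite{zheng2019}.

\begin{ass}[Cost]\label{ass:cost}
The function $f_0:\R^m\times[0,\infty)\to\R$ is smooth, and $\nabla_{\y\y}f_0\succeq m_f\mathbf I_m$ everywhere for some $m_f>0$.
\end{ass}

A \emph{tracking cost} is one of the form $\frac12\norm{\y-\yd(t)}^2$ with $\yd$ smooth. The law of \cite{zheng2019} makes the output follow the \emph{nominal trajectory} $\rr$, defined by
\begin{equation}\label{eq:nominal}
\begin{gathered}
\g^{(k)}=\sum_{i<k}a_i\g^{(i)},\qquad \g(t):=\nabla_\y f_0(\rr(t),t),\\
J\rr(0)=\Phi(\bchi(0)).
\end{gathered}
\end{equation}
The coefficient of $\rr^{(k)}$ here is the Hessian, so \eqref{eq:nominal} is an explicit differential equation of order $k$ for $\rr$. It does not involve $\Sigma$, and our controller integrates it internally.

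\begin{lem}[Nominal Convergence {\cite[Sec.~IV]{zheng2019}}]\label{lem:nominal}
Under Assumption~\ref{ass:cost}, $\rr$ is defined and smooth on $[0,\infty)$. With $C_0=c_H\norm{J\g(0)}/m_f$,
\begin{align*}
\norm{\rr(t)-\y^*(t)}&\le C_0e^{-\alpha t},\\
f_0(\rr(t),t)-f_0(\y^*(t),t)&\le m_fC_0^2e^{-2\alpha t}.
\end{align*}

\textit{Proof}: See Appendix~\ref{app:basic}.
\end{lem}

Lemma~\ref{lem:realize} applies to $\yp=\rr$ only if $J\rr$ misses $\Sigma$. We call a controller \emph{causal} if its input at time $t$ uses the state, the cost and the derivatives of the cost only at times up to $t$.

\begin{prob}[Planning Around Singularities]
Find a causal controller that, for every cost satisfying Assumption~\ref{ass:cost} and every $\bchi(0)\in X$, keeps the state in $X$ and achieves $\norm{\y(t)-\y^*(t)}=O(e^{-\alpha t})$.
\end{prob}

\subsection{Example \#1: Wheeled Mobile Robot}
Consider
\begin{equation}\label{eq:wmr}
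\dot\y=u_1(\cos x_3,\sin x_3),\qquad \dot x_3=u_2 .
\end{equation}
Make $u_1$ a compensator state and put $\mathbf w=(\dot u_1,u_2)$. Assumptions~\ref{ass:system} and~\ref{ass:thin} hold with $m=k=2$, $X=\{u_1>0\}$ and $\Sigma=\{\dot\y=0\}$. The controller chooses $u_1(0)$, so every initial pose is allowed.

For the tracking cost with $\yd=(\sin t,0)$ and $J\rr(0)=J\yd(0)$, we get $\rr=\yd$. The nominal law becomes undefined at $t=\pi/2$.

\subsection{Example \#2: Planar Aircraft}
In the coordinates of its flat output \cite{martin}, and with unit gravity, a planar vertical take-off aircraft obeys
\[
\ddot\y=u_1(-\sin x_3,\cos x_3)-(0,1),\qquad \ddot x_3=u_2 .
\]
With compensator state $(u_1,\dot u_1)$, Assumptions~\ref{ass:system} and~\ref{ass:thin} hold with $m=2$, $k=4$, $X=\{u_1>0\}$ and $\Sigma=\{\ddot\y=(0,-1)\}$. The jet of a target in free fall lies in $\Sigma$ at all times, so the aircraft has to approach $\Sigma$ without reaching it.

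\section{Implicit Trajectory Planning Around Singularities}\label{sec:main}

The controller replaces $\rr$ by a nearby plan $\yp$ whose jet avoids $\Sigma$. Section~\ref{sub:known} builds the plan when a bound on the $k$-th derivative of the reference is known. Section~\ref{sub:general} removes this requirement, and Section~\ref{sub:limits} shows what cannot be improved. The size of the deviations is set by a design function.

\begin{defn}[Profile]
A \emph{profile} is a positive nonincreasing function $\theta(t)$ with Lipschitz constant at most $1/4$.
\end{defn}

\subsection{References with a Known Bound}\label{sub:known}

We are given a profile $\theta$, a number $L>0$ and a reference $\brho\in C^k([t_0,\infty))$, revealed online, such that
\begin{equation}\label{eq:ref}
\norm{\brho^{(k)}(t)}\le L\ \ (t\ge t_0),\qquad J\brho(t_0)\notin\Sigma .
\end{equation}
Near $\Sigma$ the plan will consist of polynomial arcs. Their safety can be checked in advance, although the future of $\brho$ is unknown. Consecutive arcs are joined by
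\[
\varphi(s)=\frac{\int_0^sx^k(1-x)^k\,dx}{\int_0^1x^k(1-x)^k\,dx}.
\]
Let $\varphi_*=\max_{0\le i\le k}\max_{[0,1]}|\varphi^{(i)}|\ge1$, and set
\[
K_1=52\cdot4^k\varphi_*,\qquad K_2=2^k(K_1+1)+5 .
\]
Given $\tau_0\in(0,\theta(t_0)]$, define a time grid by
\begin{equation}\label{eq:grid}
t_{j+1}=t_j+\tau_j,\qquad \tau_{j+1}=\min\{2\tau_j,\theta(t_{j+1})\},
\end{equation}
and put $I_j=[t_j,t_{j+1}]$. Let $\T_j$ be the Taylor polynomial of $\brho$ at $t_j$ of degree $k-1$. Step $j$ is \emph{clear} if
\begin{equation}\label{eq:clear}
d_{\tau_j}(J\T_j(t))\ge K_2L\quad\text{for all }t\in I_j\cup I_{j+1}.
\end{equation}
We take for $\tau_0$ the largest of the numbers $2^{-p}\theta(t_0)$, $p=0,1,\dots$, that makes step $0$ clear.

Put $\Y_{-1}=\brho$. At time $t_j$ the planner selects an arc $\Y_j$, and on $I_j$ it outputs
\begin{equation}\label{eq:blend}
\yp=(1-\varphi(s))\Y_{j-1}+\varphi(s)\Y_j,\qquad s=\frac{t-t_j}{\tau_j}.
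\end{equation}
The polynomial candidates are
\[
\Y_j^{\bxi}=\T_j+L\tau_j^k\,\mathbf P_{\bxi}(s),\qquad
\mathbf P_{\bxi}(s)=\sum_{i<k}\bxi_i\frac{s^i}{i!},
\]
with $\bxi\in\mathbb B$. Let $\yp^{\bxi}$ denote \eqref{eq:blend} with $\Y_j=\Y_j^{\bxi}$. Each candidate has a margin on the next interval and a margin on the current one:
\begin{align*}
\mu_j(\bxi)&=L^{-1}\min_{t\in I_{j+1}}d_{\tau_j}\big(J\Y_j^{\bxi}(t)\big),\\
\nu_j(\bxi)&=L^{-1}\min_{t\in I_j}d_{\tau_j}\big(J\yp^{\bxi}(t)\big).
\end{align*}
The selection rule is as follows.
\begin{enumerate}
\item If step $j$ is clear, take $\Y_j=\brho$.
\item If step $j$ is not clear but step $j-1$ is, take $\Y_j=\Y_j^{\bxi_j}$, where $\bxi_j$ maximizes $\mu_j$ over $\mathbb B$.
\item If neither is clear, take $\Y_j=\Y_j^{\bxi_j}$, where $\bxi_j$ maximizes $\nu_j$ over
\[
\Xi_j=\big\{\bxi\in\mathbb B:\ \mu_j(\bxi)\ge\tfrac12\max\nolimits_{\mathbb B}\mu_j\big\}.
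\]
\end{enumerate}
These are maxima of continuous functions on compact sets, and ties are broken lexicographically. In case 3 the arc $\Y_{j-1}$ is a polynomial, so $\nu_j$ is known at time $t_j$. The planner is therefore causal. Restricting the choice to $\Xi_j$ gives the next interval a margin that does not depend on the margin inherited from the past. This is what keeps losses from accumulating.

\begin{thm}[Planner for a Known Bound]\label{thm:known}
Let $\Sigma$ be closed, and let Assumption~\ref{ass:thin} and \eqref{eq:ref} hold. Then $\tau_0$ is well defined, $t_j\to\infty$, $\yp\in C^k$, and $\yp=\brho$ on $I_0$. For $t\in I_j$ we have $J\yp(t)\notin\Sigma$ and
\begin{equation}\label{eq:steperror}
\norm{\yp^{(i)}(t)-\brho^{(i)}(t)}\le K_1L\tau_j^{k-i},\qquad 0\le i\le k .
\end{equation}
If $\Sigma$ is semialgebraic, there is $c>0$, depending only on $\Sigma$, $k$ and $m$, such that
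\begin{equation}\label{eq:stepclear}
d_{\theta(t)}(J\yp(t))\ge cL\qquad\text{for }t\ge t_0+2\theta(t_0).
\end{equation}

\textit{Proof}: See Appendix~\ref{app:known}.
\end{thm}

\subsection{Arbitrary Costs}\label{sub:general}

Assumption~\ref{ass:cost} gives no bound on $\rr^{(k)}$, which may grow by any amount within a single step. We therefore restart the planner whenever $\norm{\rr^{(k)}}$ reaches a new threshold. The deviation present at that moment is absorbed into the reference and faded out.

Fix a profile $\theta$ and any $\Lambda_0>\norm{\rr^{(k)}(0)}$. Put
\begin{gather*}
K=3\cdot4^k\varphi_*K_1,\qquad Q=2K+1,\\
\Lambda_l=Q^l\Lambda_0,\qquad \theta_l=(2Q)^{-l}\theta .
\end{gather*}
Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time at which $\norm{\rr^{(k)}}=\Lambda_l$, or $\infty$ if there is none. In \emph{stage} $l$, from $\sigma_l$ to $\sigma_{l+1}$, run the planner of Section~\ref{sub:known} with $t_0=\sigma_l$, bound $L=2\Lambda_l$, profile $\theta_l$ and reference
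\[
\brho_l=\rr+\bpsi_0+\dots+\bpsi_{l-1}.
\]
The function $\bpsi_l$ is defined when stage $l$ ends. Suppose that $\sigma=\sigma_{l+1}$ lies in $(t_j,t_{j+1}]$ on the grid of that stage, and let $\ee_l=\yp-\brho_l$. For $t\in[\sigma,\sigma+\tau_j]$ put
\begin{equation}\label{eq:release}
\bpsi_l(t)=\Big[1-\varphi\Big(\frac{t-\sigma}{\tau_j}\Big)\Big]\sum_{i=0}^k\ee_l^{(i)}(\sigma)\frac{(t-\sigma)^i}{i!},
\end{equation}
with derivatives taken from the left, and put $\bpsi_l=0$ afterwards. The controller consists of \eqref{eq:nominal}, this staged planner, and the feedback \eqref{eq:law}.

\begin{thm}[Control Law for Systems with Singularities]\label{thm:main}
Let Assumptions~\ref{ass:system}--\ref{ass:cost} hold, and let $\bchi(0)\in X$ be arbitrary. The controller is causal, and it makes finitely many selections and restarts in every bounded time interval. The closed-loop solution exists in $X$ for all $t\ge0$, and the inputs are continuous. With $\kappa=Q^2$, which depends only on $k$, the following hold.
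\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$ and $0\le i<k$,
\begin{align*}
\norm{\y^{(i)}(t)-\rr^{(i)}(t)}&\le\kappa\Lambda_0\,\theta(t)^{k-i},\\
\norm{\y^{(k)}(t)-\rr^{(k)}(t)}&\le\kappa\max\Big\{\Lambda_0,\max_{[0,t]}\norm{\rr^{(k)}}\Big\}.
\end{align*}
\item Given $\epsilon>0$, take $\theta(t)=\bar\theta e^{-\alpha t/k}$ with $0<\bar\theta\le k/(4\alpha)$ and $\kappa\Lambda_0\bar\theta^k\le\epsilon$. Then
\[
\norm{\y(t)-\y^*(t)}\le(C_0+\epsilon)e^{-\alpha t}\qquad(t\ge0).
\]
If in addition $\nabla_{\y\y}f_0\preceq M_f\mathbf I_m$ everywhere, then
\[
f_0(\y(t),t)-f_0(\y^*(t),t)\le\tfrac12M_f(C_0+\epsilon)^2e^{-2\alpha t}.
\]
\item Suppose that $\Sigma$ is semialgebraic. If $\rr^{(k)}$ is bounded, then $\inf_{t\ge0}d_{\theta(t)}(J\y(t))>0$. If $\norm{\rr^{(k)}}<\Lambda_0$ at all times, then, with $c$ as in Theorem~\ref{thm:known},
\[
d_{\theta(t)}(J\y(t))\ge 2c\Lambda_0\qquad(t\ge2\theta(0)).
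\]
\item If $\Sigma=\emptyset$, then $\y=\rr$. If $\rr^{(k)}$ is bounded, $\theta(t)\to0$ and $\liminf_{t\to\infty}\dist(J\rr(t),\Sigma)>0$, then $\y(t)=\rr(t)$ for all large $t$.
\end{enumerate}

\textit{Proof}: See Appendix~\ref{app:main}.
\end{thm}

By (iv) and Lemma~\ref{lem:nominal}, the case $\Sigma=\emptyset$ gives both estimates of \cite{zheng2019}. For $\Sigma\ne\emptyset$, our bound on the cost gap uses an upper bound on the Hessian, while the bound on the output error does not.

The boundedness of $\rr^{(k)}$ is needed only in (iii) and (iv). It holds for tracking costs with bounded $\yd^{(k)}$, since then $\rr=\yd+\g$. Part (iii) says that a box centered at the jet, with side proportional to $\theta^{k-i}$ in the $i$-th derivative, never meets $\Sigma$. In Example \#2, for instance, $d_\theta=u_1/\theta^2$. With the profile in (ii) and bounded $\rr^{(4)}$, the thrust thus stays above a positive multiple of $e^{-\alpha t/2}$.

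\subsection{Fundamental Limits}\label{sub:limits}

The next result concerns all curves that avoid $\Sigma$, including those computed with full knowledge of the future.

\begin{thm}[Obstructions]\label{thm:limits}
Let $\Sigma\subset\R^n$ be closed and nonempty.
\begin{enumerate}[label=(\roman*)]
\item If $\Sigma$ contains a nonempty smooth embedded hypersurface, there is a smooth periodic $\yd$ such that every $C^k$ curve $\y$ whose jet avoids $\Sigma$ satisfies $\limsup_{t\to\infty}|J\y-J\yd|>0$.
\item There are a smooth periodic $\yd$ and a constant $\kappa'$, depending only on $k$, with the following property. If $\theta$ is a profile and $\y\in C^k$ satisfies $\norm{\y-\yd}\le a\theta^k$ and $\norm{\y^{(k)}-\yd^{(k)}}\le a$ for all large $t$, then
\[
\liminf_{t\to\infty}d_{\theta(t)}(J\y(t))\le\kappa'a .
\]
\item There are smooth periodic targets $\y_{\bet}$, depending linearly on a parameter $\bet$ in a closed ball of $\R^n$, with the following property. If $\z_{\bet}(t)\in\R^n$ is continuous in $\bet$ for each $t$, and $\sup_{\bet}|\z_{\bet}(t)-J\y_{\bet}(t)|\to0$, then $\z_{\bet}(t)\in\Sigma$ for some $\bet$ and $t$.
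\end{enumerate}

\textit{Proof}: See Appendix~\ref{app:limits}.
\end{thm}

Part (ii) shows that the order of the clearance in Theorem~\ref{thm:main}(iii) is the best that can be guaranteed with output error $O(\theta^k)$ and bounded linearized input. Part (iii) shows that a controller whose jet error converges uniformly over this family, as ours does, must depend discontinuously on the cost. Applied to the nominal trajectories from a fixed initial state, it shows that the law of \cite{zheng2019} reaches $\Sigma$ for some periodic tracking cost. A different obstruction to continuous tracking controllers appears in \cite{lizarraga}.

\begin{cor}[Codimension-Two Threshold]\label{cor:threshold}
Let Assumption~\ref{ass:system} hold, and let $\Sigma$ be a countable union of nonempty smooth embedded submanifolds. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Each of these submanifolds has codimension at least two.
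\item A causal controller keeps the state in $X$ and makes $J\y-J\y^*$ tend to zero exponentially, for every tracking cost and every initial state in $X$.
\item For every periodic tracking cost, some trajectory in $X$ with continuous input satisfies $J\y-J\y^*\to0$.
\end{enumerate}

\textit{Proof}: See Appendix~\ref{app:limits}.
\end{cor}

\section{Examples}\label{sec:examples}

\subsection{Turning Rate of a Wheeled Robot}
A bounded linearized input does not imply a bounded physical input when the jet approaches $\Sigma$. For the robot \eqref{eq:wmr}, the growth exponent achieved by our controller is optimal in the worst case, even among inputs that stop or reverse.

\begin{thm}[Optimal Growth Exponent]\label{thm:wmr}
Let $\alpha>0$ and consider \eqref{eq:wmr}.
\begin{enumerate}[label=(\roman*)]
\item For every initial pose and every smooth $\yd$ with bounded acceleration, the controller of Theorem~\ref{thm:main}(ii) for the tracking cost gives $\norm{\y-\yd}=O(e^{-\alpha t})$, with $u_1>0$, $\dot u_1$ bounded and $u_2=O(e^{\alpha t/2})$.
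\item There is a smooth bounded $\yd$ with bounded acceleration for which no continuous inputs, of either sign, achieve both $\norm{\y-\yd}=O(e^{-\alpha t})$ and $u_2=O(e^{\beta t})$ with $\beta<\alpha/2$.
\end{enumerate}

\textit{Proof}: See Appendix~\ref{app:wmr}.
\end{thm}

\subsection{Multi-robot Navigation Without Collisions}
Consider $N$ point robots of the form \eqref{eq:wmr}, with positions $\y_1,\dots,\y_N$ and a joint cost satisfying Assumption~\ref{ass:cost}. We may declare collisions to be singular by setting
\[
\Sigma=\bigcup_p\{\dot\y_p=0\}\cup\bigcup_{p<q}\{\y_p=\y_q\}
\]
and removing the corresponding states from $X$. This is a finite union of subspaces of codimension two. By Theorem~\ref{thm:main}(ii), robots that start at distinct positions converge to the joint minimizer at rate $\alpha$, and never stop or collide. If $\ddot\rr$ is bounded, part (iii) gives $c'>0$ such that
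\[
\norm{\y_p-\y_q}\ge c'e^{-\alpha t}\ \ (p\ne q),\qquad \norm{\dot\y_p}\ge c'e^{-\alpha t/2}.
\]
The separation is thus proportional to the error bound, even when the optimal paths cross or coincide.

\section{Conclusion}
Global exponential convergence to the minimizer of a smooth, uniformly strongly convex cost does not require a globally valid linearization. It suffices that the linearization cover the complement of a closed set of zero $(n-1)$-dimensional measure. For semialgebraic sets and bounded nominal input, a clearance of optimal order can be kept online.

Three questions remain open. Our necessity result concerns the full jet, and does not decide when the output alone can converge in the presence of a singular hypersurface. The selection rule solves nonconvex problems in $n$ variables, whose computational cost we have not studied. Finally, as in \cite{zheng2019}, the model and the state are assumed to be known exactly.

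\appendix

\subsection{Proofs of Lemmas~\ref{lem:realize} and~\ref{lem:nominal}}\label{app:basic}

\emph{Lemma~\ref{lem:realize}.} The closed-loop vector field is continuous in $t$ and locally Lipschitz in $\bchi$. Along the maximal solution, $\ee=\Phi(\bchi)-J\yp$ satisfies $\dot\ee=\mathbf H\ee$ and $\ee(0)=0$. Hence $\Phi(\bchi)=J\yp$. Since $\Phi$ is a covering map, $J\yp$ has a unique continuous lift starting at $\bchi(0)$, and this lift is defined on $[0,\infty)$. The solution coincides with it, and so stays in a compact subset of $X$ on bounded intervals. It is therefore global, and \eqref{eq:law} is continuous in time.

\emph{Lemma~\ref{lem:nominal}.} By strong convexity, $\nabla_\y f_0(\cdot,t)$ is a bijection of $\R^m$. By the implicit function theorem, its inverse $\Gamma(\cdot,t)$ is jointly smooth. The signal $\g$ solves a linear equation, so it extends smoothly to $[0,\infty)$ with $\norm{\g(t)}\le m_fC_0e^{-\alpha t}$. On its maximal interval $\rr(t)=\Gamma(\g(t),t)$, so $J\rr$ cannot escape in finite time. Strong convexity gives $\norm{\rr-\y^*}\le\norm{\g}/m_f$, and convexity bounds the cost gap by $\norm{\g}\,\norm{\rr-\y^*}$. \hfill$\square$

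\subsection{Proof of Lemma~\ref{lem:free}}\label{app:free}

We may assume $\Sigma\ne\emptyset$, which forces $n\ge2$. Let
\[
Z=\{\M(s)^{-1}(\D\z-\q(s)):\ \z\in\Sigma,\ s\in I\}.
\]
For every $\bxi$ and every $s\in I$,
\[
\dist(\bxi,Z)\le|\M(s)^{-1}|\,\dist(\q(s)+\M(s)\bxi,\D\Sigma).
\]
It therefore suffices to find $\bxi$ in the given ball with $\dist(\bxi,Z)\ge\gamma R$.

The set $Z$ is closed, because $\Sigma$ is closed and $I$ is compact. Given $\epsilon>0$, cover $\Sigma$ by countably many sets of diameter at most $\delta_i\in(0,1]$, with $\sum_i\delta_i^{n-1}<\epsilon$. Let $\ell$ be the length of $I$. The product of the $i$-th set with $I$ is covered by at most $(\ell+1)/\delta_i$ sets of diameter at most $2\delta_i$. Hence $\mathcal H^n(\Sigma\times I)=0$. As a locally Lipschitz image of $\Sigma\times I$, the set $Z$ has Lebesgue measure zero. The ball thus contains a point at positive distance from $Z$, which proves the first claim.

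Now let $\Sigma$ be semialgebraic. Collect the entries of $\D$, the endpoints of $I$ and the coefficients of $\q$ and $\M$ in a vector $\mathbf b$, whose dimension depends only on $k$ and $m$. Consider the condition on $(\mathbf b,\bxi)$ that $\q(s)+\M(s)\bxi=\D\z$ for some $s\in I$ and $\z\in\Sigma$. By the Tarski--Seidenberg theorem, it is determined by the signs of finitely many fixed polynomials $F_i(\mathbf b,\bxi)$. Let $N_0$ be the sum of their degrees.

For the given $\mathbf b$, let $F$ be the product of those $F_i(\mathbf b,\cdot)$ that do not vanish identically. Then $F\not\equiv0$ and $\deg F\le N_0$. All the signs are locally constant on $\{F\ne0\}$, so $Z\cap\{F\ne0\}$ is open. Having measure zero, it is empty. Thus $F$ vanishes on $Z$.

Translate and dilate so that the given ball becomes $\mathbb B$. All norms on the polynomials of degree at most $N_0$ are equivalent. Hence there is $C=C(k,m,N_0)\ge1$ such that the Lipschitz constant of $F$ on $2\mathbb B$ is at most $C\max_{\mathbb B}|F|$. If $\bxi$ maximizes $|F|$ on $\mathbb B$, then $F$ has no zero at distance less than $1/C$ from $\bxi$. So $\gamma=1/C$ works. \hfill$\square$

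\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

\emph{Step 1: the grid.} Since $\tau_j\le\theta(t_j)$ and $\theta$ is $\frac14$-Lipschitz,
\begin{equation}\label{eq:scale}
\theta(t)\ge\tau_j/2\qquad\text{for }t\in[t_j,t_j+2\tau_j].
\end{equation}
Hence $\tau_j/2\le\tau_{j+1}\le2\tau_j$, and $I_j\cup I_{j+1}\subset[t_j,t_j+3\tau_j]$. As long as $t_j\le t$, induction gives $\tau_j\ge\min\{\tau_0,\theta(t)\}$. So $t_j\to\infty$.

The steps double until the first index $j_*$ with $\tau_{j_*}=\theta(t_{j_*})$. No step exceeds $\theta(t_0)$, so $j_*$ is finite and $t_{j_*}\le t_0+2\theta(t_0)$. Since $\theta$ is nonincreasing, $\tau_j=\theta(t_j)$ for all $j\ge j_*$.

For $\tau\le1$ we have $d_\tau\ge\tau^{-1}\dist(\cdot,\Sigma)$. Since $J\T_0$ is continuous and $J\T_0(t_0)\notin\Sigma$, step $0$ is clear for all small $\tau_0$. Thus $\tau_0$ is well defined.

\emph{Step 2: the error.} We use Taylor's theorem, together with $3^p/p!\le5$ and $e^3<21$. On $I_j\cup I_{j+1}$, for $0\le i\le k$ and $\bxi\in\mathbb B$, they give
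\begin{equation}\label{eq:arcs}
\begin{aligned}
\norm{(\T_j-\brho)^{(i)}}&\le5L\tau_j^{k-i},\\
\norm{(\Y_j^{\bxi}-\brho)^{(i)}}&\le26L\tau_j^{k-i}.
\end{aligned}
\end{equation}
So on $I_j$, whichever arcs are selected, the $i$-th derivatives of $\Y_{j-1}-\brho$ and $\Y_j-\brho$ have norm at most $26\cdot2^kL\tau_j^{k-i}$. Leibniz's rule applied to
\[
\yp-\brho=(1-\varphi)(\Y_{j-1}-\brho)+\varphi\,(\Y_j-\brho)
\]
yields \eqref{eq:steperror}.

The derivatives of orders $0,\dots,k$ of $\varphi$ vanish at $0$, and those of $1-\varphi$ vanish at $1$. Hence $\yp$ agrees with $\Y_j$ to order $k$ on both sides of $t_{j+1}$, and $\yp\in C^k$. Since $\Y_{-1}=\Y_0=\brho$, we have $\yp=\brho$ on $I_0$.

\emph{Step 3: intervals covered by a clear step.} Let step $j$ be clear. By \eqref{eq:steperror} and \eqref{eq:arcs},
\[
|J\yp-J\T_j|_{\tau_j}\le(2^kK_1+5)L\quad\text{on }I_j\cup I_{j+1}.
\]
By \eqref{eq:clear}, $d_{\tau_j}(J\yp)\ge2^kL$ on both intervals. In particular, $d_{\tau_j}(J\yp)\ge L$ on $I_j$ and $d_{\tau_{j+1}}(J\yp)\ge L$ on $I_{j+1}$. It remains to treat $I_j$ when neither step $j-1$ nor step $j$ is clear.

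\emph{Step 4: the margin $\mu_j$.} Consider any step $j$ that is not clear. For a curve $\Y$, write $\tilde\Y(s)=\Y(t_j+\tau_js)/(L\tau_j^k)$. Let $\D$ be block diagonal with blocks $L^{-1}\tau_j^{i-k}\mathbf I_m$, $0\le i<k$. Then
\[
\dist(J\tilde\Y(s),\D\Sigma)=L^{-1}d_{\tau_j}\big(J\Y(t_j+\tau_js)\big).
\]
We have $J\tilde\Y_j^{\bxi}(s)=J\tilde\T_j(s)+e^{\A s}\bxi$. The interval $I_{j+1}$ corresponds to a subinterval of $[1,3]$, on which $|e^{\pm\A s}|<21$. So $\mu_j$ is $21$-Lipschitz, and Lemma~\ref{lem:free} applied to $\mathbb B$ gives $\max_{\mathbb B}\mu_j\ge\gamma/21$. In both cases 2 and 3 of the selection rule, therefore,
\begin{equation}\label{eq:mu}
\mu_j(\bxi_j)\ge\tfrac12\max\nolimits_{\mathbb B}\mu_j\ge\gamma/42>0 .
\end{equation}
Here $\gamma$ may depend on $j$, unless $\Sigma$ is semialgebraic.

\emph{Step 5: the margin $\nu_j$.} Suppose that neither step $j-1$ nor step $j$ is clear. Let $\bar\mu\in(0,1]$ be the smaller of the numbers $\gamma/42$ in \eqref{eq:mu} for these two steps. Put
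\[
R=\bar\mu/42,\qquad s_0=2^{-k-1}\bar\mu/K_1\in(0,1).
\]
Let $\bxi^*$ maximize $\mu_j$ over $\mathbb B$. The closed ball $\mathbb B'$ with center $(1-R)\bxi^*$ and radius $R$ lies in $\mathbb B$, within distance $2R$ of $\bxi^*$. On it, $\mu_j\ge\mu_j(\bxi^*)-\bar\mu\ge\frac12\mu_j(\bxi^*)$. Hence $\mathbb B'\subset\Xi_j$.

In the rescaled variables of step $j$, the candidate plan is
\[
\tilde\y^{\bxi}=\tilde\Y_{j-1}+\varphi\,(\tilde\Y_j^{\bxi}-\tilde\Y_{j-1}).
\]
By \eqref{eq:mu} for step $j-1$, we have $\dist(J\tilde\Y_{j-1},\D\Sigma)\ge2^{-k}\bar\mu$ on $[0,1]$. By \eqref{eq:arcs}, the derivatives of $\tilde\Y_j^{\bxi}-\tilde\Y_{j-1}$ of orders $0,\dots,k$ have norm at most $52\cdot2^k$ there. Also $|\varphi^{(i)}(s)|\le\varphi_*s$ for $i<k$. Leibniz's rule gives $|J\tilde\y^{\bxi}(s)-J\tilde\Y_{j-1}(s)|\le K_1s$. Thus, for every $\bxi\in\mathbb B$,
\[
\dist(J\tilde\y^{\bxi}(s),\D\Sigma)\ge2^{-k-1}\bar\mu\qquad(0\le s\le s_0).
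\]

On $[s_0,1]$ write $J\tilde\y^{\bxi}(s)=\q(s)+\M(s)\bxi$, where $\M(s)\bxi=J(\varphi\mathbf P_{\bxi})(s)$. Since $\deg\varphi=2k+1$, both $\q$ and $\M$ are polynomials of degree at most $3k$. The matrix $\M(s)$ is the product of a block lower triangular matrix, with diagonal blocks $\varphi(s)\mathbf I_m$, and $e^{\A s}$. It is therefore invertible for $0<s\le1$, and the function $\M$ depends only on $k$ and $m$. Applying Lemma~\ref{lem:free} to $\mathbb B'$ and $I=[s_0,1]$, we conclude that
\begin{equation}\label{eq:nu}
\nu_j(\bxi_j)\ge\min\Big\{2^{-k-1}\bar\mu,\ \frac{\gamma R}{\max_{[s_0,1]}|\M^{-1}|}\Big\}>0 .
\end{equation}

Steps 3 and 5 show that $J\yp$ never meets $\Sigma$. If $\Sigma$ is semialgebraic, then $\gamma$, $\bar\mu$, $R$ and $s_0$ depend only on $\Sigma$, $k$ and $m$. Let $c\le1$ be the right side of \eqref{eq:nu}. Then $d_{\tau_j}(J\yp)\ge cL$ on every $I_j$. Each $t\ge t_0+2\theta(t_0)$ lies in some $I_j$ with $j\ge j_*$, where $\theta(t)\le\tau_j$. This proves \eqref{eq:stepclear}. \hfill$\square$

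\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\rr^{(k)}$ is continuous, the finite times $\sigma_l$ increase strictly and have no finite accumulation point. During stage $l$ we have $\norm{\rr^{(k)}}\le\Lambda_l$. We show by induction that \eqref{eq:ref} holds during stage $l$ with $L=2\Lambda_l$, and that for $0\le i\le k$,
\begin{equation}\label{eq:layer}
\norm{\ee_l^{(i)}(t)},\ \norm{\bpsi_l^{(i)}(t)}\le2K\Lambda_l\,\theta_l(t)^{k-i}.
\end{equation}
The bound on $\ee_l$ is claimed during stage $l$, and the bound on $\bpsi_l$ for all $t\ge\sigma_{l+1}$.

Assume these statements for the earlier stages. During stage $l$,
\[
\norm{\brho_l^{(k)}}\le\Lambda_l+2K\sum_{p<l}\Lambda_p\le\Lambda_l+\frac{2K\Lambda_l}{Q-1}=2\Lambda_l .
\]
For $l=0$, the initial jet is $\Phi(\bchi(0))\notin\Sigma$. For $l\ge1$, \eqref{eq:release} shows that $\brho_l$ is $C^k$ and agrees at $\sigma_l$, to order $k$, with the plan of the previous stage. Hence $J\brho_l(\sigma_l)\notin\Sigma$.

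If $\sigma_{l+1}<\infty$, continue $\brho_l$ beyond $\sigma_{l+1}$ by its Taylor polynomial of degree $k$, for the purpose of the analysis only. This preserves \eqref{eq:ref} and, by causality, does not change the plan during the stage. So Theorem~\ref{thm:known} applies.

The bound on $\ee_l$ follows from \eqref{eq:steperror} and \eqref{eq:scale}. By \eqref{eq:steperror}, the $i$-th derivative of the sum in \eqref{eq:release} has norm at most $3K_1L\tau_j^{k-i}$ on $[\sigma,\sigma+\tau_j]$. Leibniz's rule gives $\norm{\bpsi_l^{(i)}}\le3\cdot2^k\varphi_*K_1L\tau_j^{k-i}$ there. This interval lies in $[t_j,t_j+2\tau_j]$, so \eqref{eq:scale} yields \eqref{eq:layer} and closes the induction.

Each stage begins with $\yp=\brho_l$, so the concatenated plan is $C^k$. Its jet starts at $\Phi(\bchi(0))$ and avoids $\Sigma$. A bounded interval meets finitely many stages, and finitely many steps of each. Lemma~\ref{lem:realize} now gives global existence, continuity of the inputs, and $\y=\yp$.

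\emph{(i)} During stage $l$ we have $\y-\rr=\ee_l+\sum_{p<l}\bpsi_p$. For $i<k$,
\[
\Lambda_p\theta_p^{k-i}\le2^{-p}\Lambda_0\theta^{k-i}.
\]
Summing \eqref{eq:layer} gives the bound $4K\Lambda_0\theta^{k-i}$, and $4K\le\kappa$. For $i=k$, the sum is at most $2K\sum_{p\le l}\Lambda_p\le Q\Lambda_l$. If $l\ge1$, then $\norm{\rr^{(k)}}$ has already reached $\Lambda_l/Q$. This gives the second bound.

\emph{(ii)} The stated $\theta$ is a profile. Combine (i), for $i=0$, with Lemma~\ref{lem:nominal}. Under the upper bound on the Hessian, the cost gap is at most $\frac12M_f\norm{\y-\y^*}^2$.

\emph{(iii)} If $\rr^{(k)}$ is bounded, there is a last stage $l$. For $t\ge\sigma_l+2\theta_l(\sigma_l)$, \eqref{eq:stepclear} gives
\[
d_{\theta(t)}(J\y)\ge(2Q)^{-lk}d_{\theta_l(t)}(J\y)\ge2c\Lambda_l(2Q)^{-lk}.
\]
On the remaining compact interval, $d_{\theta(t)}(J\y)\ge d_{\theta(0)}(J\y)$, which is bounded away from zero because $J\y$ is continuous and avoids $\Sigma$. If $\norm{\rr^{(k)}}<\Lambda_0$ at all times, then $l=0$.

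\emph{(iv)} If $\Sigma=\emptyset$, every step is clear, so all $\ee_l$ and $\bpsi_l$ vanish. Under the second set of hypotheses there is a last stage $l$, in which $\brho_l=\rr$ for large $t$ and $\tau_j\to0$. For large $j$, \eqref{eq:arcs} gives
\[
d_{\tau_j}(J\T_j)\ge\tau_j^{-1}\dist(J\rr,\Sigma)-5L\ge K_2L
\]
on $I_j\cup I_{j+1}$. All late steps are therefore clear, and \eqref{eq:blend} gives $\y=\rr$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:limits} and Corollary~\ref{cor:threshold}}\label{app:limits}

The derivatives of orders $0,\dots,k$ of $\sum_{i=0}^k\mathbf c_i\sin^it$ at $t=0$ depend on the coefficients $\mathbf c_i\in\R^m$ through an invertible triangular linear map. Hence for each $\bet\in\R^n$ and $\mathbf v\in\R^m$ there is a smooth $2\pi$-periodic curve $\y_{\bet,\mathbf v}$, linear in $(\bet,\mathbf v)$, with jet $\bet$ and $k$-th derivative $\mathbf v$ at all multiples of $2\pi$.

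\emph{(i)} Let $S\subset\Sigma$ be the hypersurface. There are $\bet\in S$ and $\mathbf v$ such that $\A\bet+\mathbf B\mathbf v$ is not tangent to $S$ at $\bet$. Otherwise the vector field $\z\mapsto\A\z$ and all constant fields $\mathbf B\mathbf v$ would be tangent to $S$. So would their iterated Lie brackets $\pm\A^i\mathbf B\mathbf v$, which is impossible because these span $\R^n$.

Take $\yd=\y_{\bet,\mathbf v}$. In an open neighborhood $U$ of $\bet$, write $S\cap U=\{F=0\}$ with $F$ smooth and $\nabla F\ne0$. The function $F(J\yd(t))$ has a simple zero at $t=0$. Choose $\delta>0$ such that $J\yd([-\delta,\delta])\subset U$ and the values $F(J\yd(\pm\delta))$ have opposite signs. Suppose that $J\y-J\yd\to0$. For large integers $p$, the curve $J\y$ then lies in $U$ on $[2\pi p-\delta,2\pi p+\delta]$, and $F(J\y)$ changes sign there. Thus $J\y$ meets $\Sigma$.

\emph{(ii)} Take $\yd=\y_{\bet,0}$ with $\bet\in\Sigma$, and put $\ee=\y-\yd$. Let $t$ be a large multiple of $2\pi$, and let $\tau=\theta(t)$. The Taylor polynomial of $\ee$ at $t$ of degree $k-1$ has norm at most $2a\tau^k$ on $[t,t+\tau]$. Rescale this interval to $[0,1]$, and apply the equivalence of norms on scalar polynomials of degree less than $k$ to each one-dimensional projection. This gives $\norm{\ee^{(i)}(t)}\le\kappa'a\tau^{k-i}$ for $i<k$. Since $J\yd(t)\in\Sigma$, we obtain $d_\tau(J\y(t))\le\kappa'a$.

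\emph{(iii)} Fix $\bet_0\in\Sigma$, and take $\y_{\bet}=\y_{\bet,0}$ for $\bet\in\bet_0+\mathbb B$. At a large multiple $t$ of $2\pi$ we have $|\z_{\bet}(t)-\bet|\le1$ for all such $\bet$. The continuous map $\bet\mapsto\bet_0+\bet-\z_{\bet}(t)$ then sends $\bet_0+\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $\z_{\bet}(t)=\bet_0\in\Sigma$.

\emph{Corollary~\ref{cor:threshold}.} Condition (a) implies Assumption~\ref{ass:thin}. For a tracking cost, $J\rr-J\y^*=J\g$ decays exponentially. So (b) follows from Theorem~\ref{thm:main}(i) with an exponential profile. By the same theorem this controller has continuous inputs, so (a) also implies (c).

If (a) fails, then $\Sigma$ contains a hypersurface. The proof of Theorem~\ref{thm:limits}(i) uses only the continuity of $J\y$, so it rules out both (b) and (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:wmr}}\label{app:wmr}

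\emph{(i)} Since $\ddot\rr=\ddot\y_{\rm d}+\ddot\g$ is bounded, so is $\ddot\y$, by Theorem~\ref{thm:main}(i). Here $d_\theta(J\y)=u_1/\theta$, so part (iii) gives $u_1\ge c'e^{-\alpha t/2}$ for some $c'>0$. The claims follow from part (ii) and the identity $\norm{\ddot\y}^2=\dot u_1^2+u_1^2u_2^2$.

\emph{(ii)} Put $\lambda(t)=(1+t)e^{-\alpha t}$ and $\omega(t)=\int_0^t\lambda^{-1/2}$. Let $\yd=\lambda(\cos\omega,\sin\omega)$. Its acceleration has radial component $\ddot\lambda-1$ and tangential component $\frac32\dot\lambda\lambda^{-1/2}$, and both are bounded.

Suppose that the two estimates hold with some $\beta<\alpha/2$, which we may take nonnegative. For large $a$, let $b>a$ satisfy $\omega(b)=\omega(a)+2\pi$. Since $\lambda$ is eventually decreasing, $b-a\le2\pi\sqrt{\lambda(a)}$. Hence $\int_a^b|u_2|\to0$ as $a\to\infty$. Moreover, uniformly on $[a,b]$,
\[
\lambda=(1+o(1))\lambda(a),\qquad \norm{\y-\yd}=o(\lambda(a)).
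\]

Let $\mathbf n=(-\sin x_3,\cos x_3)$. Then $\mathbf n^T\dot\y=0$ and $\norm{\dot{\mathbf n}}=|u_2|$, so $|\frac{d}{dt}(\mathbf n^T\y)|\le|u_2|\,\norm{\y}$. It follows that $\mathbf n^T\y$ varies by $o(\lambda(a))$ on $[a,b]$. Since $\norm{\mathbf n(t)-\mathbf n(a)}=o(1)$ there, the function $\mathbf n(a)^T\yd(t)$ also varies by $o(\lambda(a))$. But $\yd$ makes a full turn on $[a,b]$, so this function takes both a value $(1+o(1))\lambda(a)$ and a value $-(1+o(1))\lambda(a)$. This is a contradiction. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{zheng2019} T.~Zheng, J.~Simpson-Porco, and E.~Mallada, ``Implicit trajectory planning for feedback linearizable systems: A time-varying optimization approach,'' arXiv:1910.00678, 2019.

\bibitem{fazlyab} M.~Fazlyab, S.~Paternain, V.~M. Preciado, and A.~Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.

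\bibitem{zheng2023} T.~Zheng, J.~W. Simpson-Porco, and E.~Mallada, ``Closed-loop motion planning for differentially flat systems: A time-varying optimization framework,'' arXiv:2310.13090, 2023.

\bibitem{oriolo} G.~Oriolo, A.~De~Luca, and M.~Vendittelli, ``WMR control via dynamic feedback linearization: Design, implementation, and experimental validation,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~10, pp.~835--852, 2002.

\bibitem{tomlin} C.~Tomlin and S.~S. Sastry, ``Switching through singularities,'' \emph{Systems Control Lett.}, vol.~35, pp.~145--154, 1998.

\bibitem{chang} D.~E. Chang and Y.~Eun, ``Global chartwise feedback linearization of the quadcopter with a thrust positivity preserving dynamic extension,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017.

\bibitem{kaminski} Y.~J. Kaminski, J.~L\'evine, and F.~Ollivier, ``Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning,'' \emph{Systems Control Lett.}, vol.~113, pp.~117--124, 2018.

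\bibitem{morin} P.~Morin and C.~Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Automat. Control}, vol.~48, 2003.

\bibitem{tariq} H.~Tariq, U.~Ali, and A.~Akhtar, ``A relaxed quadratic-program-based framework for trajectory tracking of unicycle robots with singularity avoidance,'' arXiv:2606.23355, 2026.

\bibitem{borisevich} A.~Borisevich, ``Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization,'' arXiv:2607.10436, 2026.

\bibitem{yomdin} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math., vol.~1834. Springer, 2004.

\bibitem{donaldson} S.~K. Donaldson, ``Symplectic submanifolds and almost-complex geometry,'' \emph{J. Differential Geom.}, vol.~44, 1996.

\bibitem{mohsen} J.-P. Mohsen, ``Transversalit\'e quantitative en g\'eom\'etrie symplectique: sous-vari\'et\'es et hypersurfaces,'' arXiv:1307.0837, 2013.

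\bibitem{pontryagin} L.~S. Pontryagin and E.~F. Mishchenko, ``The problem of evasion in linear differential games,'' \emph{Differ. Uravn.}, vol.~7, pp.~436--445, 1971.

\bibitem{chernousko} F.~L. Chernous'ko, ``A problem of evasion from many pursuers,'' \emph{J. Appl. Math. Mech.}, vol.~40, 1976.

\bibitem{rzymowski} W.~Rzymowski, ``Evasion along each trajectory in differential games with many pursuers,'' \emph{J. Differential Equations}, vol.~62, 1986.

\bibitem{isidori} A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{martin} P.~Martin, S.~Devasia, and B.~Paden, ``A different look at output tracking: Control of a VTOL aircraft,'' \emph{Automatica}, vol.~32, 1996.

\bibitem{lizarraga} D.~A. Liz\'arraga, ``Obstructions to the existence of universal stabilizers for smooth control systems,'' \emph{Math. Control Signals Systems}, vol.~16, 2004.

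\end{thebibliography}
\end{document}
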